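# CONVEX, Z-MATRIX OR NP-HARD: CLASSIFYING THE RENAMING-INVARIANT CONES OF QUADRATIC PROBLEMS THAT CONTAIN AN ELLIPSOID

Claude

*Autonomous unpublished manuscript*

The generalized Karush–Kuhn–Tucker (KKT) conditions characterize the global minimizers of strictly feasible quadratic problems that are convex or have Z-matrix data. In this paper we prove a converse. Consider any class of quadratic functions that contains a strictly convex function and is closed under non-negative combinations, addition of constants and renaming of variables. The conditions are necessary for all its strictly feasible problems with three ellipsoidal constraints if and only if the class is convex or, after a shift and possibly a reflection, consists of Z-matrix functions. For two ellipsoidal constraints there is exactly one further case, that of quadratic forms with a common centre. If the class is generated by rational functions and is neither convex nor of Z-matrix type, then its problems are NP-hard even to approximate. The results extend to variables of several types.

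## 1. INTRODUCTION

A KKT point of a quadratically constrained quadratic problem is a global minimizer whenever the Hessian of the Lagrangian is positive semi-definite. The KKT conditions together with this requirement are called the generalized KKT conditions. Malek and Hosseinipour-Mahani [12] built a recurrent neural network whose equilibria are the KKT points, and used these conditions to recognize global solutions. They chose problems with Z-matrix data, because there the conditions are also necessary, and they closed by asking how to proceed when the Hessian is not positive semi-definite. Behind this lies a basic question: which other classes of non-convex quadratic problems can be solved in this way, or solved efficiently at all?

Three positive results for strictly feasible problems are classical, besides the convex case. The S-lemma covers one constraint; see Pólik and Terlaky [15]. Polyak [16] and Ye and Zhang [21] covered two constraints when there are no linear terms, under a definiteness assumption. Zhang [23], Kim and Kojima [10] and Jeyakumar et al. [9] developed the Z-matrix case, which allows any number of constraints. Sojoudi and Lavaei [18] extended it to other sign patterns.

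On the negative side, Yuan [22] showed that the conditions can fail for two ellipsoidal constraints, that is, for the Celis–Dennis–Tapia (CDT) problem. Ai and Zhang [1] characterized the individual CDT instances where this happens. Further criteria, stated as exactness of the semidefinite relaxation, were given by Burer and Ye [6], Wang and Kılınç-Karzan [20] and Kojima et al. [11]. These works give sufficient conditions or tests for a given instance. To our knowledge, none of them shows that a list of solvable classes is complete.

In this paper we give a complete list. By a class we mean a set of quadratic functions closed under non-negative combinations, addition of constants and renaming of variables. We assume that it contains a strictly convex function, since otherwise it has no ellipsoidal constraints. For strictly feasible problems the answer is as follows.

| Number of ellipsoidal constraints | Classes in which the conditions are always necessary |
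|---|---|
| 1 | all |
| 2 | convex, Z-type, concentric |
| 3 or more | convex, Z-type |

Here Z-type means Z-matrix data after a shift and possibly a reflection, and concentric means no linear terms after a shift. That the listed classes work is known. We prove that no others do. We also prove that every rationally generated class outside the last row is NP-hard to approximate. So, unless P = NP, no polynomial-time method solves a further class for arbitrarily many constraints. Hypotheses that tie the number of constraints to the dimension, or that restrict ranks or sparsity graphs, do not define classes in our sense and are not covered.

The question follows the pattern of the dichotomy theorems of Schaefer [17] and of Thapper and Živný [19] on finite domains. Over the reals, Bodirsky et al. [3] derived hardness from non-convexity when all linear constraints are available. That assumption excludes the Z-matrix class, and we do not make it. From this area we borrow the idea of Jeavons et al. [8] of extracting a coordinatewise operation from one universal instance. Brakensiek et al. [4] used operations on vectors in this way for semidefinite relaxations of finite-domain problems. Here the operation is made even by the Borsuk–Ulam theorem, and its behaviour at infinity produces the Z-matrices.

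Section 2 contains the definitions and the known results that we use. The classification is stated and proved in Section 3, with three longer proofs placed in the Appendix. Section 4 gives examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. Every random vector takes finitely many values, and $\mathbb E$ denotes expectation. For a quadratic function we write

$$q(x)=\tfrac12x^{\mathrm T}A_qx+b_q^{\mathrm T}x+c_q,\qquad H_q=\begin{pmatrix}A_q&b_q\\ b_q^{\mathrm T}&2c_q\end{pmatrix},$$

with $A_q$ symmetric. A Z-matrix is a symmetric matrix whose off-diagonal entries are non-positive. We study the problem

$$\min f(x)\qquad\text{s.t.}\qquad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are quadratic. The Slater condition holds if some point satisfies all constraints strictly. A constraint is *ellipsoidal* if $A_{g_i}\succ0$. A feasible point $x^*$ satisfies the *generalized KKT conditions* if, for some $\lambda\in\mathbb R^m_+$,

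$$A_f+\sum_i\lambda_iA_{g_i}\succeq0,\qquad \nabla\Big(f+\sum_i\lambda_ig_i\Big)(x^*)=0,\qquad \sum_i\lambda_ig_i(x^*)=0.\tag{2}$$

Some sign conditions treat different variables differently. To include them, we fix a finite set $T$ of *types*, with infinitely many variables of each type. If an object is indexed by types, a subscript $i$ refers to the type of $x_i$. The Introduction describes the case of a single type.

**Definition 2.1.** A *class* is a set $\mathcal C$ of quadratic functions, each in finitely many variables, that contains all real constants and is closed under

(i) non-negative linear combinations;

(ii) injective, type-preserving renamings of variables.

The class *generated* by a set of functions is the smallest class containing it. A class is *rational* if it is generated by functions with rational coefficients. Problem (1) is *in* $\mathcal C$ if $f,g_1,\dots,g_m\in\mathcal C$.

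**Definition 2.2.** A class *contains ellipsoids* if each type occurs in some member that is strictly convex in its own variables. Two types are *adjacent* if some member has a non-zero term $x_ix_j$, $i\ne j$, with $x_i,x_j$ of these types. The class is *connected* if the resulting graph on $T$ is connected. This is automatic for one type.

**Definition 2.3.** A class is

(i) *convex* if all its members are convex;

(ii) *of Z-type* if there are $a_s\in\mathbb R$ and $\omega_s\in\{\pm1\}$, $s\in T$, such that after the substitution $x_i=a_i+\omega_iz_i$ every member $q$ has a Z-matrix $H_q$;

(iii) *concentric* if there are $a_s\in\mathbb R$, $s\in T$, such that after the substitution $x_i=a_i+z_i$ no member has a linear term.

Condition (ii) says that every member satisfies

$$\omega_i\omega_j(A_q)_{ij}\le0\quad(i\ne j),\qquad \omega_i(A_qa+b_q)_i\le0\quad\text{for all }i.\tag{3}$$

All three properties can be checked on generators.

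**Definition 2.4.** A class is *exact* if (2) holds at every global minimizer of every problem in the class that satisfies the Slater condition. It is *$m$-exact* if this is true for the problems with $m$ constraints, all ellipsoidal.

Since constraints may be repeated, $(m+1)$-exactness implies $m$-exactness. Every class is 1-exact by the S-lemma [15]. We use Lagrangian duality in the following standard form.

**Lemma 2.5.** Let $x^*$ be a global minimizer of (1), and let the Slater condition hold. Then $x^*$ satisfies (2) if and only if $\mathbb Ef(X)\ge f(x^*)$ for every random vector $X$ with $\mathbb Eg_i(X)\le0$ for all $i$.

*Proof.* For a feasible $x^*$ and $\lambda\ge0$, condition (2) is equivalent to $f+\sum\lambda_ig_i\ge f(x^*)$ on $\mathbb R^n$. Taking expectations gives one implication. For the other, the vectors $\mathbb E(f,g_1,\dots,g_m)(X)$ form a convex set disjoint from $\{y:y_0<f(x^*),\ y_1,\dots,y_m\le0\}$. A separating functional has non-negative coefficients, and the Slater condition makes the coefficient of $y_0$ positive. Dividing by it gives $\lambda$. □

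The pairs $(\mathbb EX,\mathbb EXX^{\mathrm T})$ are exactly the pairs $(\mu,S)$ with $S\succeq\mu\mu^{\mathrm T}$. Minimization over random vectors is therefore the usual semidefinite relaxation of (1).

**Theorem 2.6.** (Zhang [23], Kim and Kojima [10], Jeyakumar et al. [9]; Polyak [16], Ye and Zhang [21]) Convex classes and classes of Z-type are exact. Concentric classes are 2-exact.

*Proof.* We recall the arguments. By Lemma 2.5 it suffices to find, for a given $X$, a point $x$ with $q(x)\le\mathbb Eq(X)$ for $q=f,g_1,\dots,g_m$. Assume that the substitution of Definition 2.3 has been made.

In the convex case take $x=\mathbb EX$. In the Z-matrix case take $x_i=(\mathbb EX_i^2)^{1/2}$ and use $\mathbb EX_iX_j\le x_ix_j$ and $\mathbb EX_i\le x_i$.

In the concentric case, minimize $\operatorname{tr}A_fS$ over the compact set of matrices $S\succeq0$ with $\operatorname{tr}A_{g_i}S=\mathbb EX^{\mathrm T}A_{g_i}X$, $i=1,2$. The minimum is attained at an extreme point. Its rank $r$ satisfies $r(r+1)/2\le2$ by Pataki [14], so it has the form $xx^{\mathrm T}$. □

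Two further results will be needed.

**Theorem 2.7.** (Lusternik–Schnirelmann form of the Borsuk–Ulam theorem [13]) If $N$ closed sets cover the unit sphere of $\mathbb R^N$, then one of them contains two antipodal points.

**Theorem 2.8.** (Feige [7]) Consider Boolean formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\gamma\in(0,1)$ it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

## 3. CLASSIFICATION

The main results are the following two theorems.

**Theorem 3.1.** Let $\mathcal C$ be a connected class that contains ellipsoids.

(i) $\mathcal C$ is 3-exact if and only if it is convex or of Z-type. In that case it is exact.

(ii) $\mathcal C$ is 2-exact if and only if it is convex, of Z-type or concentric.

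**Theorem 3.2.** Let $\mathcal C$ be a connected rational class that contains ellipsoids and is neither convex nor of Z-type. Then there are $c,R>0$ such that it is NP-hard to approximate within $cn$ the optimal value of problems in $\mathcal C$ with $n$ variables and rational data. This holds even if the constraints are convex, the Slater condition holds, and $|x_i|\le R$ and $|f|\le Rn$ on the feasible set.

Both theorems follow from the existence of one of two small configurations, which we call obstructions.

### 3.1. Obstructions

Let $L\in\mathcal C$ be regarded as a function of $x_1,\dots,x_n$. Denote by $W(L)$ the set of quadratic functions $h$ of these variables such that $L\pm\varepsilon h\in\mathcal C$ for some $\varepsilon>0$. Since $\mathcal C$ is a convex cone, $W(L)$ is a linear space. It contains $L$ and the constants. If $L$ is a combination of members with positive weights, then all these members belong to $W(L)$.

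**Definition 3.3.** Let $L\in\mathcal C$ have minimum value $0$, and let $M$ be its zero set, which is an affine subspace.

(i) $L$ is a *line obstruction* if $M$ is a line with an affine coordinate $t$ such that $t$ and $t^2$ are restrictions of elements of $W(L)$.

(ii) $L$ is a *plane obstruction* if $M$ is a plane with affine coordinates $t_1,t_2$ such that $t_1^2$, $t_1t_2$ and $t_2^2$ are restrictions of elements of $W(L)$.

**Proposition 3.4.** A class with a line obstruction is not 2-exact. A class with a plane obstruction is not 3-exact.

*Proof.* For a line put $m=2$, and choose $\nu,\tau_1,\tau_2\in W(L)$ with

$$\nu|_M=t^2-1,\qquad\tau_1|_M=t,\qquad\tau_2=-\tau_1.$$

Let $x^\pm\in M$ be the points $t=\pm1$. For a plane put $m=3$, and choose $\nu,\tau_1,\tau_2,\tau_3\in W(L)$ with

$$\nu|_M=t_1^2+t_2^2-1,\qquad\tau_1|_M=t_1^2-t_2^2,\qquad\tau_2|_M=t_1t_2,\qquad\tau_3=-\tau_1-\tau_2.$$

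Let $x^+,x^-\in M$ be the points $(1,0)$ and $(0,1)$.

The matrix $A_L$ is positive semi-definite, and $A_\nu$ is positive definite on its kernel. After adding a large multiple of $L$ to $\nu$, we may therefore assume $A_\nu\succ0$. Choose a rational $\delta>0$ such that all $\nu\pm\delta\tau_j$ are strictly convex. Then choose a rational $\varepsilon>0$ such that

$$F=L-\varepsilon\nu,\qquad G_0=L+\varepsilon\nu,\qquad G_j^\pm=L+\varepsilon(\nu\pm\delta\tau_j)\tag{4}$$

all belong to $\mathcal C$. Consider the problem

$$\min F(x)\qquad\text{s.t.}\qquad G_j^+(x)\le0,\quad j=1,\dots,m.$$

Its constraints are ellipsoidal, and they equal $-\varepsilon$ at the origin of $M$. So the Slater condition holds and the minimum is attained.

We have $mF+\sum_jG_j^+=2mL\ge0$. A feasible point with $F\le0$ would thus satisfy $L=F=G_j^+=0$ for all $j$. It would lie in $M$ and have $\nu=\tau_1=\dots=\tau_m=0$, which is impossible. Hence the minimum is positive.

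If $X$ is uniform on $\{x^+,x^-\}$, then $\mathbb EF(X)=\mathbb EG_j^+(X)=0$. By Lemma 2.5, no global minimizer satisfies (2). □

It is convenient to allow elimination of variables. Let $\overline{\mathcal C}$ consist of the functions $\min_yP(x,y)$, where $P\in\mathcal C$ is strictly convex in the possibly empty group of variables $y$. Using disjoint copies of the eliminated variables, we see that $\overline{\mathcal C}$ is a class containing $\mathcal C$. By the Schur complement criterion, two successive eliminations form a single elimination. So $\overline{\mathcal C}$ is closed under elimination.

**Lemma 3.5.** If $\overline{\mathcal C}$ has an obstruction, then $\mathcal C$ has one of the same kind.

*Proof.* Let $L$ be the obstruction, and let $h_j\in W(L)$ have the restrictions required in Definition 3.3. Scale them so that $L\pm h_j\in\overline{\mathcal C}$. Write $L\pm h_j=\min_{y_j^\pm}P_j^\pm(x,y_j^\pm)$, with $P_j^\pm\in\mathcal C$ and disjoint groups $y_j^\pm$.

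Put $\tilde L=\sum_j(P_j^++P_j^-)\in\mathcal C$. Its minimum over the eliminated variables is a positive multiple of $L$. The minimizer is unique and affine in $x$, so the zero set of $\tilde L$ is the graph of an affine map over $M$. Finally, $P_j^+\in W(\tilde L)$, and on this graph $P_j^+=L+h_j=h_j$. □

If $\mathcal C$ contains ellipsoids, then $\overline{\mathcal C}$ contains a strictly convex function of one variable of each type. We translate each type so that this function has its minimum at $0$. Such translations preserve obstructions and the properties in Definition 2.3. We call the resulting class *normalized*: it is closed under elimination and contains the square of every variable.

### 3.2. Classes without obstructions

**Lemma 3.6.** Let $\mathcal C$ be normalized and have no obstruction. For all $q_1,\dots,q_p\in\mathcal C$ and every random vector $X$ there is a point $x$ with $q_j(x)\le\mathbb Eq_j(X)$ for all $j$.

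*Proof.* We may assume that the list includes $x_1^2,\dots,x_n^2$. For $\kappa>0$, minimize

$$\Phi(Y)=\sum_{j=1}^p\exp\big(\kappa(\mathbb Eq_j(Y)-\mathbb Eq_j(X))\big)$$

over random vectors $Y$. This is a continuous function of the moments $(\mu,S)$ of $Y$, which range over the closed set $S\succeq\mu\mu^{\mathrm T}$. The inequality $\Phi(Y)\le\Phi(X)=p$ bounds the diagonal of $S$. So a minimizer $Y$ exists, and

$$\mathbb Eq_j(Y)\le\mathbb Eq_j(X)+\kappa^{-1}\ln p\qquad\text{for all }j.\tag{5}$$

Let $\lambda_j>0$ be the $j$th term of $\Phi(Y)$, and put $L=\sum_j\lambda_j(q_j-\mathbb Eq_j(Y))\in\mathcal C$. Mix the law of $Y$ with a point mass at $x$ of weight $\theta$. Differentiating $\Phi$ at $\theta=0$ gives $L(x)\ge0$. Since $\mathbb EL(Y)=0$, the vector $Y$ takes its values in the zero set $M$ of $L$. Also, $q_j\in W(L)$ for all $j$.

Among $x_1,\dots,x_n$ choose affine coordinates $t_1,\dots,t_k$ of $M$, and write each $q_j|_M$ in these coordinates. Adding squares to $L$ keeps it in $\mathcal C$ and does not shrink $W(L)$. If some $q_j|_M$ had a linear term in $t_l$, then $L+\sum_{r\ne l}t_r^2$ would be a line obstruction. So there are no linear terms. If some $q_j|_M$ had a term $t_lt_{l'}$ with $l\ne l'$, then $L+\sum_{r\ne l,l'}t_r^2$ would be a plane obstruction.

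Every $q_j|_M$ is therefore an affine function of $t_1^2,\dots,t_k^2$. The point $x^\kappa\in M$ with coordinates $t_l=(\mathbb E\,t_l(Y)^2)^{1/2}$ satisfies $q_j(x^\kappa)=\mathbb Eq_j(Y)$. By (5), these points stay bounded as $\kappa\to\infty$, and any limit point has the required property. □

The point in Lemma 3.6 depends on the whole list of functions. For $X=\pm x$ it can be chosen by one rule, which acts on each coordinate separately and sees only its absolute value.

**Lemma 3.7.** Let $\mathcal C$ be normalized and have no obstruction. There are functions $\psi_s:[0,\infty)\to\mathbb R$, $s\in T$, with $|\psi_s(\sigma)|\le\sigma$, such that for every $q\in\mathcal C$ and every $x$,

$$\tfrac12y^{\mathrm T}A_qy+b_q^{\mathrm T}y\le\tfrac12x^{\mathrm T}A_qx,\qquad\text{where }y_i=\psi_i(|x_i|).\tag{6}$$

*Proof.* See Appendix. □

**Proposition 3.8.** A connected normalized class with no obstruction is convex or of Z-type.

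*Proof.* Assume that the class is not convex. Put $d_s(\sigma)=\sigma-|\psi_s(\sigma)|\ge0$. Then $\psi_s(0)=0$ and

$$\sigma d_s(\sigma)\le\sigma^2-\psi_s(\sigma)^2\le2\sigma d_s(\sigma).\tag{7}$$

We write $A,b$ for the coefficients of the member under consideration.

**Step 1: some $d_s$ is bounded.** Take a member whose matrix $A$ has least eigenvalue $-\alpha<0$, with unit eigenvector $v$. Apply (6) to $x=\rho v$, $\rho>0$. Since $y^{\mathrm T}Ay\ge-\alpha\|y\|^2$ and $\|y\|\le\rho$, we obtain

$$\frac\alpha2\sum_i(x_i^2-y_i^2)\le\|b\|\rho.$$

All summands are non-negative. For an index with $v_i\neq0$, (7) gives $d_i(\rho|v_i|)\le2\|b\|/(\alpha|v_i|)$ for every $\rho>0$.

**Step 2: every $d_s$ is bounded.** Suppose that $d_i$ is bounded and that some member has $A_{ij}\ne0$, $j\ne i$. For $\sigma,\tau>0$ apply (6) to

$$x=\sigma e_i-\operatorname{sign}(A_{ij})\,\tau e_j.\tag{8}$$

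Using $A_{ij}y_iy_j\ge-|A_{ij}|\,\sigma\,|\psi_j(\tau)|$ and (7), we get

$$|A_{ij}|\,\sigma\,d_j(\tau)\le|A_{ii}|\,\sigma\,d_i(\sigma)+|b_i|\sigma+\tfrac12|A_{jj}|\tau^2+|b_j|\tau.$$

Divide by $\sigma$ and let $\sigma\to\infty$. This gives $|A_{ij}|\,d_j(\tau)\le|A_{ii}|\sup d_i+|b_i|$ for all $\tau$. By connectedness, all $d_s$ are bounded.

**Step 3: the shift and the signs.** Since $T$ is finite, Step 2 gives a sequence $\sigma_l\to\infty$, signs $\omega_s$ and numbers $a_s$ such that

$$\psi_s(\sigma_l)=\omega_s\sigma_l+a_s^l,\qquad a_s^l\to a_s.$$

These do not depend on any particular member. Take an arbitrary member and apply (6) to the point (8) with $\sigma=\tau=\sigma_l$. Dividing by $\sigma_l^2$ and passing to the limit gives $\omega_i\omega_jA_{ij}\le-|A_{ij}|\le0$.

Next fix $i$, and take $x_i=\omega_i\sigma_l$ and $x_j=\omega_j\sigma_k$ for $j\ne i$. Then $y=x+a'$, where $a_i'=a_i^l$ and $a_j'=a_j^k$ for $j\neq i$. Inequality (6) becomes

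$$x^{\mathrm T}(Aa'+b)+\tfrac12a'^{\mathrm T}Aa'+b^{\mathrm T}a'\le0.$$

Divide by $\sigma_l$, let $l\to\infty$, and then let $k\to\infty$. The result is $\omega_i(Aa+b)_i\le0$. Thus (3) holds. □

### 3.3. From three constraints to two

**Proposition 3.9.** Let $\mathcal C$ be connected, normalized and not concentric. If it has a plane obstruction, then it has a line obstruction.

*Proof.* See Appendix. □

*Proof of Theorem 3.1.* Sufficiency is Theorem 2.6. Suppose that $\mathcal C$ is neither convex nor of Z-type. Then the same is true of the connected class $\overline{\mathcal C}$, which we normalize. By Proposition 3.8 it has an obstruction, and by Lemma 3.5 so does $\mathcal C$. By Proposition 3.4, $\mathcal C$ is not 3-exact.

If $\mathcal C$ is also not concentric, then neither is $\overline{\mathcal C}$. Proposition 3.9 and Lemma 3.5 then give a line obstruction in $\mathcal C$, so $\mathcal C$ is not 2-exact. □

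Theorem 3.2 is derived from the same obstruction in the Appendix.

**Remark 3.10.** (Disconnected classes) Let $\mathcal C$ contain ellipsoids. Every member is a sum of parts, one for each component of the graph on $T$. The parts belonging to one component form a connected class that contains ellipsoids. This class lies in $\overline{\mathcal C}$: after normalization, add large squares of the other variables and eliminate them. Its obstructions therefore pass to $\mathcal C$ by Lemma 3.5. Conversely, the point $x$ in the proof of Theorem 2.6 can be chosen component by component.

Hence Theorem 3.1 holds without connectedness if its conditions are imposed on each component. Theorem 3.2 holds as soon as one component is neither convex nor of Z-type.

**Remark 3.11.** (Neurodynamic models) A KKT point with a positive semi-definite Lagrangian Hessian is a global minimizer satisfying (2). So in the problems of Proposition 3.4, no equilibrium of the network in [12] passes the optimality test of [12, Theorem 3.3]. The same is true of any other model whose equilibria are KKT points.

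## 4. EXAMPLES

There is one type unless stated otherwise. A class is then of Z-type exactly when all generators have Z-matrices $A_q$ and there is a point $(a,\dots,a)$ at which their partial derivatives are all non-positive or all non-negative.

**Example 4.1.** (Two sharp thresholds) Let $\mathcal C_\beta$ be generated by $x_1^2$ and the indefinite function

$$q_\beta=2x_1^2-3x_1x_2+x_1-\beta x_2.$$

At $(a,a)$ the partial derivatives of the generators are $2a$, $a+1$ and $-3a-\beta$. They are all non-negative for some $a$ exactly when $\beta\le0$. They are all non-positive for some $a$ exactly when $\beta\ge3$. The class is never concentric.

Thus $\mathcal C_\beta$ is exact for $\beta\le0$ and for $\beta\ge3$, although in the second range the linear coefficients have opposite signs. For every $0<\beta<3$ it contains a strictly feasible CDT problem with no point satisfying (2). For rational $\beta$ in this interval it is NP-hard.

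**Example 4.2.** (Two constraints differ from three) The class generated by $x_1^2$ and $x_1x_2$ is concentric, so it is 2-exact. The function $(x_1+x_2+x_3)^2$ is a positive combination of the six quadratic monomials, and it is a plane obstruction. So the class is not 3-exact, and it is NP-hard.

Now take two types, with all squares as generators but with products $x_ix_j$ only between different types. Reflecting one type shows that this class is of Z-type, hence exact.

**Example 4.3.** (Linear terms of both signs) A class that contains both $x_1$ and $-x_1$ is neither of Z-type nor concentric. If it contains ellipsoids, then it is 2-exact only when it is convex. In particular, the class of all quadratic functions with a Z-matrix $A_q$ and arbitrary $b_q$ is not 2-exact, and it is NP-hard. Our hard instances use constraints other than bounds, so this does not decide the box-constrained problem studied by Burer et al. [5].

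## 5. CONCLUSION

We have determined the classes of quadratic problems in which the generalized KKT conditions characterize global optimality under the Slater condition. The classes considered contain ellipsoids and are closed under non-negative combinations, addition of constants and renaming. In the connected case, the Z-matrix hypothesis is, up to shifts and reflections, the only non-convex hypothesis that works for three or more constraints. For the CDT problem the only addition is the concentric case. For rational classes with arbitrarily many constraints, the same boundary separates an exact semidefinite relaxation from NP-hardness of approximation.

## FUTURE WORK

The proof of Lemma 3.7 uses compactness and gives no bound on the number of variables in an obstruction. It would be useful to bound this number, for instance as $\beta$ approaches $3$ in Example 4.1. Our classification also does not cover complex or vector variables, or problems whose objective and constraints come from two different classes.

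## APPENDIX

**Proof of Lemma 3.7.**

**Step 1: a rule for vectors.** Fix $N$. We construct maps $r_s:\mathbb R^N\to\mathbb R$ with $|r_s(v)|\le\|v\|$ such that

$$q\big(r_1(v_1),\dots,r_n(v_n)\big)\le\tfrac12\sum_{i,j}(A_q)_{ij}\,v_i^{\mathrm T}v_j+c_q\tag{9}$$

for all $q\in\mathcal C$ and all $v_1,\dots,v_n\in\mathbb R^N$.

For every $s\in T$, $v\in\mathbb R^N$ and $k\in\mathbb N$, introduce an unknown $z(s,v,k)\in[-\|v\|,\|v\|]$ of type $s$. For every $q\in\mathcal C$ and every tuple of distinct unknowns $z(s_i,v_i,k_i)$ of the appropriate types, require that the value of $q$ at this tuple be at most the right-hand side of (9).

Let $\zeta$ be uniform on $\{\pm1\}^N$. The random values $z(s,v,k)=v^{\mathrm T}\zeta$ satisfy each requirement in expectation, and also $\mathbb Ez(s,v,k)^2=\|v\|^2$. By closure under renaming and Lemma 3.6, every finite set of requirements has a solution within the stated intervals. By Tychonoff's theorem, all requirements have a common solution.

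Put $r_s(v)=\limsup_kz(s,v,k)$. Given $q$ and $v_1,\dots,v_n$, we can choose distinct $k_1,\dots,k_n$ with each $z(s_i,v_i,k_i)$ arbitrarily close to $r_{s_i}(v_i)$. Continuity of $q$ gives (9), even when some $v_i$ coincide.

**Step 2: making the rule even.** Fix a finite set $\Sigma\subset[0,\infty)$ and $\delta>0$. Colour each unit vector $u\in\mathbb R^N$ by the list of integers

$$\big(\lfloor r_s(\sigma u)/\delta\rfloor\big)_{s\in T,\ \sigma\in\Sigma}.$$

Since $|r_s(\sigma u)|\le\sigma$, the number of colours has a bound independent of $N$. Take $N$ larger than this bound. By Theorem 2.7, the closure of some colour class contains antipodal points. So there are unit vectors $u,u'$ of the same colour with $u^{\mathrm T}u'\le-1+\delta$. Put $\psi_s^\delta(\sigma)=r_s(\sigma u)$ for $\sigma\in\Sigma$.

Let $x$ have all $|x_i|\in\Sigma$. Set $v_i=|x_i|u$ if $x_i\ge0$, and $v_i=|x_i|u'$ otherwise. Then

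$$|r_i(v_i)-\psi_i^\delta(|x_i|)|\le\delta,\qquad|v_i^{\mathrm T}v_j-x_ix_j|\le\delta|x_ix_j|.$$

Let $\delta\to0$ along a sequence on which the finitely many numbers $\psi_s^\delta(\sigma)$ converge. By (9), their limits satisfy (6) for every $q$ and every such $x$.

Each instance of (6) is a closed condition on the compact space $\prod_{s\in T,\,\sigma\ge0}[-\sigma,\sigma]$. We have shown that any finitely many instances have a common solution. Hence all of them do. □

**Proof of Proposition 3.9.**

**Step 1: each type has a member $p$ of one variable with $p'(0)\ne0$.** Call a type with such a member *tilted*.

Let $q\in\mathcal C$ and fix $i$. For $j\ne i$ let $p_j(x_j)$ be strictly convex members with minimizers $o_j$, and put $o_i=0$. For large $\rho$ we may eliminate all $x_j$, $j\ne i$, from $q+\rho\sum_{j\ne i}p_j$. This gives a member depending only on $x_i$. Its derivative at $0$ equals $\partial_iq$ at the corresponding minimizer, and this minimizer tends to $o$ as $\rho\to\infty$. So the type of $x_i$ is tilted whenever $\partial_iq(o)\ne0$.

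Since the class is not concentric, some member has $\partial_iq(0)\ne0$. Taking $p_j=x_j^2$ gives one tilted type.

Now let $(A_q)_{ij}\ne0$, $i\neq j$, where the type of $x_j$ is tilted. Adding a large square gives a strictly convex member $p_j$ with minimizer $o_j\ne0$. The numbers $\partial_iq(0)$ and $\partial_iq(o_je_j)$ differ, so one of them is non-zero. Hence the type of $x_i$ is tilted. By connectedness, all types are tilted.

**Step 2: perturbing the plane.** Let $L$ be a plane obstruction, with zero set $x^0+V$, where $\dim V=2$. Let $U\subset W(L)$ be spanned by three functions whose restrictions are $t_1^2$, $t_1t_2$ and $t_2^2$. Choose members $p_i(x_i)$ with $p_i'(0)\ne0$, and put

$$P=\sum_{i=1}^n\big(p_i(x_i)+x_i^2\big),\qquad L_{\eta,h}=L+h+\eta P\qquad(h\in U).$$

For small $h$ and $\eta>0$ we have $L_{\eta,h}\in\mathcal C$. The space $W(L_{\eta,h})$ contains every $x_i^2$ and $p_i(x_i)$, and therefore every $x_i$. It is thus enough to choose $\eta$ and $h$ so that the minimizers of $L_{\eta,h}$ form a line. Indeed, some $x_i$ is then an affine coordinate on that line, and subtracting the minimum value gives a line obstruction.

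Write $x=x^0+u+w$ with $u\in V$ and $w\in V^\perp$. For $(\eta,h)$ near $(0,0)$ the function $L_{\eta,h}$ is strictly convex in $w$, and

$$\min_wL_{\eta,h}=\tfrac12u^{\mathrm T}S(\eta,h)u+\ell(\eta,h)^{\mathrm T}u+\text{const}.\tag{10}$$

Here $S$ is a symmetric operator on $V$, $\ell\in V$, and both depend smoothly on $(\eta,h)$. The operator $S$ is a Schur complement. Since $A_L$ annihilates $V$, it equals the restriction to $V$ of the Hessian form of $h+\eta P$, up to terms of second order in $(\eta,h)$. So $S(0,0)=0$, and the derivative of $S$ in $h$ at $(0,0)$ is an isomorphism from $U$ onto the symmetric operators on $V$.

By the inverse function theorem, $(\eta,h)\mapsto(\eta,S(\eta,h))$ is a local diffeomorphism. Fix small $\eta,\varepsilon>0$. For each unit vector $v\in V$, the local inverse gives a small $h_v\in U$ with

$$S(\eta,h_v)=\varepsilon(I-vv^{\mathrm T}).$$

The map $v\mapsto h_v$ is continuous, and $h_{-v}=h_v$. Hence $v\mapsto\ell(\eta,h_v)^{\mathrm T}v$ is a continuous odd function on a circle, and it vanishes at some $v$.

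For this $v$, the Hessian in (10) is positive semi-definite with kernel $\mathbb Rv$, and the linear term vanishes on the kernel. So the minimizers of (10) form a line. The minimizing $w$ is unique and affine in $u$, so the minimizers of $L_{\eta,h_v}$ form a line as well. □

**Proof of Theorem 3.2.** As in the proof of Theorem 3.1, $\mathcal C$ has an obstruction $L$, in $n_0$ variables say. We use the functions (4) and the points $x^\pm$.

**Step 1: a Boolean block.** The *block constraints* are $G_0\le0$ and, for a plane obstruction only, $G_2^+\le0$ and $G_2^-\le0$. Suppose that they hold and $F\le0$. Since $F+G_0=2L\ge0$, we get $L=\nu=0$. In the plane case we also get $t_1t_2=0$. In both cases $\tau_1=\pm1$, so

$$(G_1^+,G_1^-)=\pm(\theta,-\theta),\qquad\text{where }\theta=\varepsilon\delta.$$

The points $x^+$ and $x^-$ satisfy the block constraints, have $F=0$, and realize the two signs.

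The set $B=\{G_0\le1\}$ is compact. Hence there is $\eta\in(0,1)$ with the following property. If $F$ and all block constraint functions are at most $\eta$, then $(G_1^+,G_1^-)$ is within $\theta/4$, in each coordinate, of $(\theta,-\theta)$ or of $(-\theta,\theta)$. We call the point *true* in the first case and *false* in the second.

**Step 2: rational data.** Take $\gamma$ from Theorem 2.8, and fix $0<\xi<\min(\theta,\gamma\eta)/12$. Each member of $\mathcal C$ lies in a cone generated by $\pm1$ and finitely many rational members. The functions in that cone which depend only on given variables form a rational polyhedral cone, in which rational points are dense.

So each function $Q$ in (4) can be replaced by a rational $\tilde Q\in\mathcal C$ in the same variables, with

$$Q-\xi\le\tilde Q\le Q\quad\text{on }B,$$

and with strict convexity preserved. The convex function $\tilde G_0$ is positive on the boundary of $B$ and negative at the origin of $M$. Thus $\{\tilde G_0\le0\}\subset B$. This finite list of functions is fixed independently of the input.

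**Step 3: the reduction.** Take a formula as in Theorem 2.8, with $N$ variables and $5N/3$ clauses. For each Boolean variable $k$, take a new group $x^k$ of $n_0$ variables and impose the rounded block constraints on it. To the literal $k$ assign the function $\tilde G_1^-(x^k)$, and to its negation assign $\tilde G_1^+(x^k)$. For each clause, require that its three functions have sum at most $2\theta$. The objective is $\sum_k\tilde F(x^k)$.

This problem is in $\mathcal C$, has $n=n_0N$ variables and has convex constraints. Placing every group at the origin of $M$ gives a strictly feasible point. Every feasible group lies in $B$, which gives the constant $R$.

If the formula is satisfiable, put $x^k=x^+$ for the true variables and $x^k=x^-$ for the false ones. Each clause sum is then at most $\theta$. So the optimal value is at most $0$.

Suppose instead that every assignment violates at least a fraction $\gamma$ of the clauses, and take any feasible point. The original block constraint functions are at most $\xi<\eta$. So each group with $F(x^k)\le\eta$ is true or false. Call the other groups *undecided*, and give them arbitrary truth values.

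A violated clause with no undecided group would have sum at least $9\theta/4-3\xi>2\theta$, which is infeasible. So every violated clause contains an undecided group. Each group occurs in five clauses, and hence at least $\gamma N/3$ groups are undecided.

Every group has $F\ge-G_0\ge-\xi$, and therefore $\tilde F\ge-2\xi$. Every undecided group has $\tilde F\ge\eta-\xi$. The objective is thus at least

$$\frac{\gamma\eta N}{3}-2\xi N\ge\frac{\gamma\eta N}{6}.$$

An approximation within $cn$, where $c=\gamma\eta/(18n_0)$, distinguishes the two cases. □
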